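# Distributed Regression Learning with Samples of Unknown Dependence: The Exact Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Learning rates for kernel ridge regression with strongly mixing samples are usually derived with a regularization parameter that depends on the smoothness of the target and on the mixing rate. Neither is known in practice. This paper determines all the rate exponents that one estimator can guarantee when smoothness, mixing rate and capacity are unknown, in the $K$-metric and in $L^2$. They are described by two explicit inequalities and are attained by distributed kernel ridge regression. In particular, if the effective dimension is $O(\lambda^{-p})$, adaptation to every smoothness and every mixing rate $k^{-t}$ with $t\ge t_0$ is possible if and only if $t_0\ge1/p$. The main tool is a finite sample bound on the error of the global estimator by the disagreement between the local estimators. It is also proved that, if the mixing rate is unrestricted and the hypothesis space is infinite dimensional, no estimator is consistent in the $K$-metric.

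## 1. INTRODUCTION

Let $\rho$ be an unknown probability distribution on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $H_K$. Write $K_x=K(x,\cdot)$.

The samples $z_i=(x_i,y_i)$ all have law $\rho$, but may be dependent. Put $\mathcal F_i=\sigma(z_1,\dots,z_i)$, trivial for $i\le0$, and

$$\alpha_k=\sup_{i\ge1}\ \sup\{|P(E\cap F)-P(E)P(F)|:\ E\in\mathcal F_i,\ F\in\sigma(z_{i+k},z_{i+k+1},\dots)\}.$$

The sequence is strongly mixing if $\alpha_k\to0$.

In distributed learning, $m$ machines hold consecutive blocks $D_1,\dots,D_m$ of $n$ samples each. The local and global estimators are

$$f_{j,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2\Big\},\qquad \bar f_\lambda=\frac1m\sum_{j=1}^mf_{j,\lambda}.\tag{1}$$

Building on [18], Zheng, Sun and Pang [21] derived rates for (1) in the $K$-metric when $\alpha_k=O(k^{-t})$. Their $\lambda$ is computed from $t$ and the smoothness of $f_\rho$. Sun and Lin [19] obtained capacity dependent rates, also with a priori tuning. For independent samples, cross-validation [5] and Lepskii's principle [3, 11] remove the need to know the smoothness. Adaptive methods for dependent samples, such as [2], assume a bound on the mixing rate. The empirical Bernstein inequality of [15] uses a block length fitted to the $\beta$-mixing coefficients, and the median-of-means bounds of [13] are a priori bounds in terms of $\alpha_k$.

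The purpose of this paper is to find what can be learned when neither the smoothness nor the dependence is known. To my knowledge this had not been determined.

Several earlier ideas are used.

- Errors are estimated from the spread of block estimates in [9], under asymptotic normality, and in [10], under a bound on the median bias.
- The application of a Hilbert space covariance inequality to whole local estimators comes from [21].
- The lower bounds are related to Bakushinskii's obstruction to regularization without a noise level [1], to the conflict between unknown smoothness and unknown contamination in density estimation [12], and to Nobel's diagonal construction for ergodic processes [16].
- The proof of Theorem 3(i) uses identification by enumeration [8].

Section 2 states the results and Section 3 contains the lemmas. The error bound is proved in Section 4 and the learning rates in Section 5.

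## 2. ASSUMPTIONS AND MAIN RESULTS

Let $T=E(K_x\otimes K_x)$ be the integral operator $L_K$ acting on $H_K$. Put $T_\lambda=T+\lambda I$ and $f_\lambda=T_\lambda^{-1}E(yK_x)$.

Fix $\gamma\in\{0,\frac12\}$. The error is measured by $\|T^\gamma f\|_K$, which is the $K$-norm for $\gamma=0$ and the $L^2_{\rho_X}$-norm for $\gamma=\frac12$. It is bounded by

$$\|f\|_\lambda=\|T_\lambda^\gamma f\|_K,$$

which is nondecreasing in $\lambda$. Define

$$\Delta(\lambda)=\frac1m\sum_{j=1}^m\|f_{j,\lambda}-\bar f_\lambda\|_\lambda,\qquad k_n=\min\{k\ge1:n\alpha_k\le k/200\},\qquad\varepsilon_n=\frac{k_n}n.$$

The first result needs no smoothness, capacity or stationarity assumption.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\lambda\ge C\varepsilon_n$, with probability at least $1-C(m^{-1}+\alpha_n)$,*

$$\|\bar f_\lambda-f_\lambda\|_\lambda\le C\Delta(\lambda)+C(1+\|f_\lambda\|_K)\,\varepsilon_n\lambda^{\gamma-1}.\tag{2}$$

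The first term can be measured from the data. The second accounts for episodes that are too rare to appear in the sample. It turns out to be the only obstacle to adaptation.

Fix $A\ge2$. For $\theta=(\beta,t,p)\in(\frac12,1]\times(0,\infty]\times(0,1]$, put $s=\beta-\frac12$. Let $\mathcal P(\theta)$ be the class of sample sequences with

$$f_\rho=T^sv,\ \ \|v\|_K\le A;\qquad \alpha_k\le Ak^{-t};\qquad \operatorname{Tr}(TT_\lambda^{-1})\le A\lambda^{-p}\quad(0<\lambda\le1).\tag{3}$$

The first condition is the usual $f_\rho=L_K^\beta u$ with $\|u\|_{L^2}\le A$. The value $t=\infty$ means independence, and $p=1$ imposes no restriction. Set

$$\sigma(\beta)=\frac{s+\gamma}{s+1},\qquad\tau(t)=\frac t{1+t},\qquad d=p+\frac{1-p}t,$$

$$r(\theta)=\min\Big\{\sigma(\beta)\tau(t),\ \frac{s+\gamma}{2s+1+d}\Big\},$$

where $\tau(\infty)=1$. The exponent $r(\theta)$ is the benchmark for known $\theta$. For $t=\infty$ it is the classical exponent (see [4] for $L^2$). For $t\le1$ it equals $\sigma\tau$, because $\tau(2s+1+d)\le1+2s\tau\le1+s$.

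Let $\Theta$ be any set of parameters. An estimator $\hat f_N$ based on $z_1,\dots,z_N$ *attains* a function $R:\Theta\to(0,\infty)$ if, for all $\theta\in\Theta$ and $\eta>0$,

$$\sup_{P\in\mathcal P(\theta)}P\big(\|T^\gamma(\hat f_N-f_\rho)\|_K>N^{\eta}N^{-R(\theta)}\big)\to0.\tag{4}$$

The main result describes the attainable functions.

**Theorem 2.** *Consider the conditions*

$$R(\theta)\le r(\theta)\quad\text{for all }\theta\in\Theta,\tag{A}$$

$$\min\{R(\theta),R(\theta')\}\le\sigma(\beta)\,\tau(t')\quad\text{for all }\theta=(\beta,t,p),\ \theta'=(\beta',t',p')\in\Theta.\tag{B}$$

*(i) If (A) and (B) hold, then for every kernel, algorithm (1) with $\lceil\log^2N\rceil$ machines and a data driven $\lambda$ attains $R$. The factor $N^\eta$ in (4) can be replaced by $\log^{22}N$. The algorithm uses neither the true $\theta$ nor $A$.*

*(ii) Condition (B) is necessary whenever $\dim H_K\ge2$. Condition (A) is necessary for the kernel $K(x,x')=\mathbf 1\{x=x'\}$ on $\{0,1,2,\dots\}$.*

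Thus (A) and (B) characterize the rates that can be guaranteed under (3). If $t\le1$ on $\Theta$, then (B) implies (A), and the characterization holds for each kernel with $\dim H_K\ge2$.

**Corollary 1.** *Let $\dim H_K\ge2$.*

*(i) The benchmark $r$ is attainable on $(\frac12,1]\times[t_0,\infty]\times[p_0,1]$ if and only if $t_0\ge1/p_0$.*

*(ii) Suppose an estimator attains $r(\beta,\infty,p)$ for all $\beta$ and one $p$. On any class $\mathcal P(\beta',t',p')$ with $t'<1/p$, it attains no exponent larger than $\gamma\tau(t')$. In the $K$-metric it therefore attains no positive exponent there.*

*(iii) The benchmark is attainable on $\Theta$ if the pairs $(\beta,t)$ occurring in $\Theta$ are totally ordered coordinatewise, for example if $\beta$ or $t$ is known. If $t\le1$ on $\Theta$, this is also necessary.*

For $p<1$, the capacity condition corresponds to eigenvalues of order $k^{-1/p}$. So adaptation costs nothing in the exponent exactly when the mixing coefficients are known to decay at least that fast.

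The last result concerns a single fixed process, with no uniformity over a class.

**Theorem 3.** *Let $\gamma=0$.*

*(i) There is one estimator such that $\|\hat f_N-f_\rho\|_K=O(N^{-c})$ almost surely, for all $A$ and $\theta$, all $P\in\mathcal P(\theta)$ and all $c<r(\theta)$.*

*(ii) If $\dim H_K=\infty$, then for every estimator there is a stationary strongly mixing sequence, with $f_\rho\in L_K(L^2_{\rho_X})$, for which $\|\hat f_N-f_\rho\|_K$ does not tend to $0$ in probability.*

By Theorem 2, the convergence in (i) cannot be uniform on all the classes.

## 3. PRELIMINARY LEMMAS

The first lemma is the covariance inequality of Dehling and Philipp [6], in the form used in [21].

**Lemma 3.1.** *Let $\xi,\xi'$ be bounded random elements of a separable Hilbert space, measurable with respect to $\mathcal F_i$ and $\sigma(z_{i+l},z_{i+l+1},\dots)$ respectively. Then*

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\alpha_l\|\xi\|_\infty\|\xi'\|_\infty.$$

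In Lemmas 3.2 to 3.5, $k=k_n$. Lemmas 3.2 and 3.3 apply to any $n$ consecutive samples.

The next lemma is the key to Theorem 1. It says that, with probability bounded below, a mixing sum does not much exceed its mean, whatever its variance. For independent variables, compare Feige's inequality [7].

**Lemma 3.2.** *Let $X_i$ be a real function of $z_i$ with $EX_i=0$ and $|X_i|\le1$, and let $S_i=X_1+\dots+X_i$. Then $P(S_n\le101k)\ge1/50$.*

*Proof.* Let $1\le\nu\le n$ be a stopping time. Then

$$S_{\min(\nu+k,n)}=\sum_{i\le n}X_i\mathbf 1\{\nu\ge i-k\},\qquad\{\nu\ge i-k\}\in\mathcal F_{i-k}.$$

Since $X_i+1=\int_{-1}^1\mathbf 1\{X_i>u\}\,du$, each summand has mean at most $2\alpha_k$ in absolute value. Hence

$$|ES_\nu|\le k+2n\alpha_k\le b:=1.01k.\tag{5}$$

Let $u$ be a median of $S^*=\max_{i\le n}|S_i|$. If $u\le100b$, the claim is immediate. Assume $u>100b$, and put $q=P(S_n\le0)$ and $G=\{\min_iS_i\le-3u\}$.

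Let $\nu'$ be the first time that $|S_i|\ge u$ and $\nu$ the first time that $S_i\le-3u$, both capped at $n$. Then $\nu'\le\nu$. The disjoint events $E_\pm=\{\pm S_{\nu'}\ge u\}$ have total probability at least $1/2$.

For each sign, the time equal to $\nu'$ on $E_\pm$ and to $\nu$ elsewhere is a stopping time. So (5) gives $|E(S_\nu-S_{\nu'})\mathbf 1_{E_\pm}|\le2b$, and therefore $E|S_\nu|\ge u/2-4b$. By (5) again, the negative part satisfies

$$ES_\nu^-\ge u/4-5b/2\ge0.225u.$$

But $S_\nu^-\le3u+1\le3.01u$, and $S_\nu^-$ vanishes outside $G\cup\{S_n\le0\}$. Thus

$$P(G)+q\ge1/14.\tag{6}$$

Now put

$$G_j=G\cap\{(j-1)k<\nu\le jk\},\qquad H_j=\{S_n-S_{\min((j+1)k,n)}\le2u\}.$$

We have $P(H_j)\ge P(S^*\le u)\ge1/2$, and $S_n\le-u+2k<0$ on $G_j\cap H_j$. The events $G_j$ and $H_j$ are separated by a lag of at least $k$, and $H_j$ is certain for all but at most $n/k$ indices. Hence

$$q\ge P(G)/2-n\alpha_k/k\ge P(G)/2-1/200.$$

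With (6), this gives $3q\ge1/14-1/100>3/50$. ∎

The next two lemmas use a standard martingale approximation (compare [14]).

**Lemma 3.3.** *Let $X_i=X(z_i)$ take values in a separable Hilbert space, with $\|X\|\le b$ and $E\|X\|^2\le v$. With $\alpha_0=1$,*

$$E\Big\|\frac1n\sum_{i=1}^nX_i-EX\Big\|\le b\varepsilon_n+\Big(\frac2n\sum_{l=0}^{k-1}\min\{v,60b^2\alpha_l\}\Big)^{1/2}\le b\varepsilon_n+\sqrt{2v\varepsilon_n}.$$

*Proof.* Put $Y_i=E(X_i\mid\mathcal F_{i-k})-EX$ and $Z_i=X_i-EX-Y_i$. Lemma 3.1, applied to $Y_i/\|Y_i\|$ (with $0/0=0$) and $X_i$, gives

$$E\|Y_i\|\le15b\alpha_k\le b\varepsilon_n.\tag{7}$$

Also $\|Z_i\|\le2b$ and $E\|Z_i\|^2\le\min\{v,b^2\}$. For $l\ge k$ we have $E\langle Z_i,Z_{i-l}\rangle=0$. For $0<l<k$, this quantity is at most $v$ by Cauchy–Schwarz. By Lemma 3.1 and (7), it is also at most $30b^2(\alpha_l+\alpha_k)\le60b^2\alpha_l$. Expanding $E\|\sum Z_i\|^2$ completes the proof. ∎

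Let $\hat T_j=\frac1n\sum_{D_j}K_x\otimes K_x$. The norm $\|\cdot\|_\lambda$ will be estimated on one further block $D_{m+1}$ by

$$|g|_\lambda=\|(\hat T_{m+1}+\lambda I)^\gamma g\|_K.$$

**Lemma 3.4.** *If $g\in H_K$ is $\mathcal F_{mn}$-measurable, then $\frac12\|g\|_\lambda\le|g|_\lambda\le2\|g\|_\lambda$ with probability at least $1-8\sqrt{\varepsilon_n/\lambda}$.*

*Proof.* We may assume $\gamma=\frac12$ and $\varepsilon_n\le\lambda$. Put $G=g\otimes g/\|g\|_\lambda^2$, with $G=0$ if $g=0$, and $Q_i=\langle G,K_{x_i}\otimes K_{x_i}\rangle_{HS}$. Then

$$\|G\|_{HS}\le1/\lambda,\qquad 0\le Q_i\le1/\lambda,\qquad 0\le\langle G,T\rangle_{HS}\le\min\{1,1/\lambda\}.$$

For $g\ne0$, the average of $Q_i-\langle G,T\rangle_{HS}$ over $D_{m+1}$ equals $|g|_\lambda^2/\|g\|_\lambda^2-1$.

The first $k$ terms contribute at most $\varepsilon_n/\lambda$ to this average. For the other terms $G$ is $\mathcal F_{i-k}$-measurable, so (7) for $X=K_x\otimes K_x$ yields

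$$E|E(Q_i\mid\mathcal F_{i-k})-\langle G,T\rangle_{HS}|\le\varepsilon_n/\lambda.$$

In particular $EQ_i^2\le EQ_i/\lambda\le2/\lambda$. The variables $Q_i-E(Q_i\mid\mathcal F_{i-k})$ are orthogonal at lags of $k$ or more. So the average has $L^1$-norm at most $2\varepsilon_n/\lambda+2\sqrt{\varepsilon_n/\lambda}\le4\sqrt{\varepsilon_n/\lambda}$. Apply Markov's inequality at level $1/2$. ∎

Put $\xi(z)=(y-f_\lambda(x))K_x$, so that $E\xi=\lambda f_\lambda$. As in [17],

$$(\hat T_j+\lambda I)(f_{j,\lambda}-f_\lambda)=\zeta_j:=\frac1n\sum_{D_j}\xi(z)-E\xi.\tag{8}$$

Define $W_j(\lambda)=\|T_\lambda^{-1/2}\zeta_j\|_K+\|T_\lambda^{-1/2}(\hat T_j-T)\|_{HS}$.

**Lemma 3.5.** *Under (3), with $C$ depending only on $\theta$ and $A$:*

*(a) $\varepsilon_n\le Cn^{-\tau}$, $\|f_\lambda\|_K\le A$ and $\|f_\lambda-f_\rho\|_\lambda\le A\lambda^{s+\gamma}$.*

*(b) If $0<\mu\le\min\{\lambda,1\}$, then $EW_j(\lambda)\le C\sqrt{\log(en)}\,(n^{-1/2}\mu^{-d/2}+n^{-\tau}\mu^{-1/2})$.*

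*(c) If $W_j(\lambda)\le\sqrt\lambda/2$, then $\|f_{j,\lambda}-f_\lambda\|_\lambda\le2\lambda^{\gamma-1/2}W_j(\lambda)$.*

*Proof.* Part (a) follows from $k_n\le Cn^{1-\tau}$, $\|T\|\le1$, $f_\rho-f_\lambda=\lambda T_\lambda^{-1}T^sv$ and $s+\gamma\le1$.

For (b), the summands in both terms of $W_j$ have norm at most $(1+A)\|T_\mu^{-1/2}K_x\|_K$. So Lemma 3.3 applies with bound $C\mu^{-1/2}$ and second moment $C\mu^{-p}$. If $t>1$, splitting the sum in that lemma at $l=\mu^{-(1-p)/t}$ bounds it by $C\mu^{-d}$. If $t\le1$, the sum is at most $C\mu^{-1}k^{1-t}\log(ek)$, and $k^{1-t}/n\le Cn^{-2\tau}$.

In (c) we have $\|T_\lambda^{-1/2}(\hat T_j-T)T_\lambda^{-1/2}\|\le\frac12$. Hence $\|T_\lambda^{1/2}(\hat T_j+\lambda I)^{-1}T_\lambda^{1/2}\|\le2$, and (8) gives the claim. ∎

All the lower bounds use one operation on a sequence $(z_i)_{i\in\mathbb Z}$, called a *$(\pi,k,q)$-overlay*. At each integer time, independently of everything else, start a burst with probability $q$ and give it a mark drawn from $\pi$. Replace $z_i$ by the mark of the latest burst started in $(i-k,i]$, if there is one.

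The marginal law changes from $\rho$ to $(1-w)\rho+w\pi$, where $w=1-(1-q)^k$. The sample $z_1,\dots,z_N$ changes with probability at most $(N+k)q$.

**Lemma 3.6.** *Apply finitely or infinitely many $(\pi_j,k_j,q_j)$-overlays successively to an i.i.d. sequence, with $\sum k_jq_j<\infty$. The resulting sequence is well defined and stationary, and $\alpha_l\le\sum_{j:k_j>l}k_jq_j$.*

*Proof.* By Borel–Cantelli, each $z_i$ is replaced finitely often. Stationarity is clear. Recompute $(z_i)_{i\ge l}$ after deleting all bursts started at times $\le0$. The result is independent of $(z_i)_{i\le0}$. It differs from the original only if some overlay starts a burst in $(l-k_j,0]$, and the stated sum bounds the probability of this. ∎

## 4. ERROR BOUND FOR THE DISTRIBUTED LEARNING ALGORITHM

This section proves Theorem 1. The idea is that the local errors cannot all point in nearly the same direction. Put

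$$U_j=T_\lambda^\gamma(f_{j,\lambda}-f_\lambda),\qquad b=202(1+\|f_\lambda\|_K)\varepsilon_n\lambda^{\gamma-1},\qquad V_j=\frac{U_j}{\|U_j\|_K}\mathbf 1\{\|U_j\|_K>4b\}.$$

Bars denote averages over $j\le m$.

Fix a unit vector $w\in H_K$ and let $g=T_\lambda^{\gamma-1}w$. Then $\|g\|_K\le\lambda^{\gamma-1}$ and $Eg(x)^2\le\lambda^{2\gamma-1}$. By (8),

$$\langle\zeta_j,g\rangle_K=\langle U_j,w+e_j\rangle_K,\qquad e_j=T_\lambda^{-\gamma}(\hat T_j-T)g.\tag{9}$$

Since $|\langle\xi-E\xi,g\rangle_K|\le2(1+\|f_\lambda\|_K)\lambda^{\gamma-1}$, Lemma 3.2 gives

$$P(\langle\zeta_j,g\rangle_K\le b)\ge1/50.$$

The vector $e_j$ is the centered average of $g(x)T_\lambda^{-\gamma}K_x$, whose norm and second moment are both at most $1/\lambda$. If $\lambda\ge1200^2\varepsilon_n$, Lemma 3.3 gives $E\|e_j\|_K\le3\sqrt{\varepsilon_n/\lambda}\le1/400$. So $P(\|e_j\|_K>1/4)\le1/100$.

By (9), with probability at least $1/100$ we have $\langle U_j,w\rangle_K\le b+\|U_j\|_K/4$, and then $\langle V_j,w\rangle_K\le1/2$. As $\langle V_j,w\rangle_K\le1$ always and $w$ is arbitrary,

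$$\|EV_j\|_K\le1-1/200.$$

Each $V_j$ depends only on $D_j$. Apply Lemma 3.1 to the pairs of blocks that are neither equal nor adjacent, and Cauchy–Schwarz to the others. This gives

$$E\|\bar V-E\bar V\|_K^2\le3/m+15\alpha_n.$$

Hence, except with probability $400^2(3/m+15\alpha_n)$,

$$\|\bar V\|_K\le1-1/400.\tag{10}$$

Suppose that (10) holds and $\|\bar U\|_K\ge8b$. Then for every $j$,

$$\Big\|V_j-\frac{\bar U}{\|\bar U\|_K}\Big\|_K\le\frac{2\|U_j-\bar U\|_K}{\|\bar U\|_K}.$$

For $V_j\ne0$ this is the usual inequality for normalized vectors. For $V_j=0$ it holds because $\|U_j\|_K\le\|\bar U\|_K/2$. Averaging over $j$ and using (10) gives $1/400\le2\Delta(\lambda)/\|\bar U\|_K$.

So on (10) we have $\|\bar f_\lambda-f_\lambda\|_\lambda=\|\bar U\|_K\le800\Delta(\lambda)+8b$. This proves Theorem 1. ∎

## 5. LEARNING RATES AND DISCUSSIONS

### The adaptive algorithm

Let $R$ satisfy (A) and (B). Put $\ell=\log N$, $m=\lceil\ell^2\rceil$ and $n=\lfloor N/(m+1)\rfloor$. Let $\Lambda$ be the set of integer powers of $2$ in $[1/N,2\ell^{20}]$, and put

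$$\hat\Delta(\lambda)=\frac1m\sum_{j=1}^m|f_{j,\lambda}-\bar f_\lambda|_\lambda.$$

A *level* is a positive integer multiple $c$ of $1/\ell$ for which $\Theta_c=\{\theta\in\Theta:R(\theta)\ge c\}$ is nonempty. There are at most $\ell$ levels. Put $s_c=\inf_{\Theta_c}(\beta-\frac12)$, which is nondecreasing in $c$. Condition (B) implies

$$c\le\frac{s_c+\gamma}{s_c+1}\,\tau(t)\qquad\text{for every }(\beta,t,p)\in\Theta_c.\tag{11}$$

In particular $s_c+\gamma>0$. Set $\mu_c=N^{-c/(s_c+\gamma)}\in[1/N,1]$ and $\lambda_c=\ell^{20}\mu_c$. The algorithm has two steps.

1. For each level $c$, let $\hat\lambda_c$ be the smallest $\lambda\in\Lambda$ with $\lambda\ge\lambda_c$ and $\hat\Delta(\lambda)\le\ell^{20}N^{-c}$. If there is none, take $\max\Lambda$. Put $g_c=\bar f_{\hat\lambda_c}$.
2. Let $\hat c$ be the largest level $c$ such that $|g_c-g_{c'}|_{\lambda_{c'}}\le\ell^{21}N^{-c'}$ for all levels $c'\le c$. Output $g_{\hat c}$, or $0$ if there are no levels.

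The second step is Lepskii's comparison [11].

### Proof of Theorem 2(i)

Fix $\theta\in\Theta$ and let $N$ be large. All constants below are uniform over $\mathcal P(\theta)$. Call a level $c$ *relevant* if $c\le R(\theta)$.

For a relevant $c$, (11) gives $N^{-\tau}\le\mu_c^{1+s_c}$. Since $\varepsilon_n\le C\ell^2N^{-\tau}$,

$$\varepsilon_n/\lambda\le C\ell^{-18},\qquad\varepsilon_n\lambda^{\gamma-1}\le C\ell^2N^{-c}\qquad(\lambda\ge\lambda_c).\tag{12}$$

Put $\mu_c^*=N^{-c/(s+\gamma)}\ge\mu_c$, and let $\lambda_c^*$ be the point of $\Lambda$ in $[\ell^{20}\mu_c^*,2\ell^{20}\mu_c^*)$. By (A), $N^{-1}\le(\mu_c^*)^{2s+1+d}$ and $N^{-\tau}\le(\mu_c^*)^{s+1}$. So Lemma 3.5(b) yields

$$EW_j(\lambda_c^*)\le C\ell^3(\mu_c^*)^{s+1/2}.$$

With probability tending to one, the following statements hold for all relevant $c$ and all $j\le m$.

- Inequality (2) holds for all $\lambda\in\Lambda$ with $\lambda\ge\lambda_c$. There are $O(\ell)$ such $\lambda$ in total, so the failure probability is $O(\ell^{-1}+\ell\alpha_n)$.
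- For these $\lambda$, the norms $|\cdot|_\lambda$ and $\|\cdot\|_\lambda$ agree within a factor $2$ on $f_{j,\lambda}-\bar f_\lambda$. The same is true of $|\cdot|_{\lambda_c}$ and $\|\cdot\|_{\lambda_c}$ on all $\bar f_\lambda-\bar f_{\lambda'}$ with $\lambda,\lambda'\in\Lambda$. By Lemma 3.4 and (12), the failure probability is $O(\ell^3\ell^{-9})$.
- $W_j(\lambda_c^*)\le\ell^8(\mu_c^*)^{s+1/2}$. By Markov's inequality, the failure probability is $O(\ell^3\ell^{-5})$.

Work on this event. Lemma 3.5(c) gives $\|f_{j,\lambda}-f_\lambda\|_\lambda\le2\ell^8N^{-c}$ at $\lambda=\lambda_c^*$. Hence $\hat\Delta(\lambda_c^*)\le8\ell^8N^{-c}$, and $\lambda_c^*$ passes the test in step 1. Therefore

$$\lambda_c\le\hat\lambda_c\le\lambda_c^*,\qquad\Delta(\hat\lambda_c)\le2\ell^{20}N^{-c}.$$

By (2), (12) and Lemma 3.5(a), every relevant $c$ satisfies

$$\|g_c-f_\rho\|_{\lambda_c}\le\|g_c-f_\rho\|_{\hat\lambda_c}\le C\ell^{20}N^{-c}.\tag{13}$$

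For any $g$, the quantity $N^c\|g\|_{\lambda_c}$ is nondecreasing in $c$. This is clear for $\gamma=0$. For $\gamma=\frac12$, its square is

$$N^{2c}\|T^{1/2}g\|_K^2+\ell^{20}N^{2cs_c/(s_c+1/2)}\|g\|_K^2,$$

and $s_c$ is nondecreasing.

Let $c^*>R(\theta)-1/\ell$ be the largest relevant level. By (13) and this monotonicity, $|g_{c^*}-g_{c'}|_{\lambda_{c'}}\le C\ell^{20}N^{-c'}$ for all $c'\le c^*$. So $\hat c\ge c^*$. The test in step 2 with $c'=c^*$ now gives

$$\|g_{\hat c}-f_\rho\|_{\lambda_{c^*}}\le(2\ell^{21}+C\ell^{20})N^{-c^*}\le\ell^{22}N^{-R(\theta)}.\qquad∎$$

### Proof of Theorem 2(ii)

*Necessity of (B).* We show that a rough target with independent samples can imitate the zero target with dependent samples.

Choose $x^0,x^1$ with $K_{x^0},K_{x^1}$ linearly independent. Let $g$ in their span satisfy $g(x^0)=0$ and $g(x^1)=1$. Let $P_0$ be the i.i.d. sequence in which $x=x^1$ with probability $\lambda\le\frac12$ and $x=x^0$ otherwise, and $y=\pm1$ has conditional mean $hg(x)$, where $h=c_1\lambda^s$.

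On the span, $T\ge c_K\lambda I$ for some $c_K>0$ depending only on the two points. So $\|T^{-s}hg\|_K\le1$ for a small constant $c_1\in(0,1]$. The rank of $T$ is $2$. Hence $P_0\in\mathcal P(\theta)$.

Write $\tau'=\tau(t')$. Obtain $P_1$ from $P_0$ by the overlay with

$$\pi=\delta_{(x^1,-1)},\qquad k=\lfloor N^{1-\tau'}\rfloor,\qquad q=1/(8N).$$

Its weight is $w\asymp N^{-\tau'}$. Choose $\lambda$ so that $(1-w)\lambda h=w$. Then $\lambda\asymp N^{-\tau'/(s+1)}$, and the regression function of $P_1$ is zero. If $t'=\infty$, then $k=1$ and $P_1$ is i.i.d. Otherwise $kq\le k^{-t'}$, and Lemma 3.6 gives $\alpha_l\le l^{-t'}$. Hence $P_1\in\mathcal P(\theta')$.

The two samples of size $N$ coincide with probability at least $3/4$. So under one of the two laws, $|\hat f_N(x^1)-f_\rho(x^1)|\ge h/2$ with probability at least $3/8$. Both laws give $x^1$ mass at least $\lambda$, so the error is then at least

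$$\lambda^\gamma h/2\asymp N^{-\sigma(\beta)\tau'}.$$

This proves (B).

*Necessity of (A).* Taking $\theta'=\theta$ in (B) gives $R\le\sigma\tau$. For the other term in $r$, put

$$\lambda=N^{-1/(2s+1+d)},\quad J=\lfloor\lambda^{-p}\rfloor,\quad k=\lfloor\lambda^{-(1-p)/t}\rfloor,\quad q=J\lambda/k,\quad h=\lambda^s/(8\sqrt J).$$

For $\omega\in\{\pm1\}^J$, let $\pi_\omega$ draw $x$ uniformly from $\{1,\dots,J\}$ and $y=\pm1$ with mean $h\omega_x$. Apply the $(\pi_\omega,k,q)$-overlay to the constant sequence $(0,0)$.

Each of the $J$ points receives mass in $[\lambda/2,\lambda]$. Consequently $\|T^{-s}f_\rho\|_K\le1$, and for $\mu\le1$,

$$\operatorname{Tr}(TT_\mu^{-1})\le1+J(\lambda/\mu)^p\le2\mu^{-p}.$$

Also $kq\le\lambda^{1-p}\le k^{-t}$ for finite $t$, while $k=1$ for $t=\infty$. So all these sequences lie in $\mathcal P(\theta)$.

The sample is a function of at most $2N$ independent variables, each recording either a burst with its mark or no burst. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the sample laws is therefore at most

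$$2N\cdot\frac qJ\cdot3h^2\le\tfrac38N\lambda^{2s+1+d}=\tfrac38.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Following Assouad's argument [20], take $\omega$ uniformly at random. Each sign is then estimated wrongly with probability at least $1/4$. So for some $\omega$, with probability at least $1/7$, $\hat f_N$ has the wrong sign at $J/8$ or more points. The error is then at least

$$(\lambda/2)^\gamma h\sqrt{J/8}\asymp N^{-(s+\gamma)/(2s+1+d)}.\qquad∎$$

### Proof of Corollary 1

We begin with (ii). As $\beta\downarrow\frac12$,

$$\frac{r(\beta,\infty,p)}{\sigma(\beta)}=\frac{s+1}{2s+1+p}\to\frac1{1+p}>\tau(t').$$

So (B) forces $R(\theta')\le\sigma(\beta)\tau(t')$ for all $\beta$ near $\frac12$, and $\sigma(\beta)\to\gamma$.

For (i), if $t_0\ge1/p_0$, then

$$r(\theta)\le\frac{s+\gamma}{2s+1+p_0}\le\frac{\sigma(\beta)}{1+p_0}\le\sigma(\beta)\tau(t'),$$

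so (B) holds. If $t_0<1/p_0$, by (ii) it suffices to check that $r(1,t_0,p_0)>\gamma\tau(t_0)$. This is clear for $\gamma=0$. For $\gamma=\frac12$ we have $\sigma(1)=\frac23$, and $1/(2+d)>\tau(t_0)/2$ is equivalent to $p_0t_0<1+p_0$.

For (iii), comparable pairs satisfy (B) because $r\le\sigma\tau$ and both factors are increasing. If $\beta<\beta'$ and $t'<t\le1$, then both $r(\theta)$ and $r(\theta')$ exceed $\sigma(\beta)\tau(t')$, so (B) fails. ∎

### Proof of Theorem 3(i)

For rational $a>0$, let $h_i^a$ be the ridge estimator computed from the first $2^i$ samples with $\lambda=2^{-ia}$. Enumerate all triples $(a,c,i_0)$ with $a,c$ positive rationals and $i_0\ge1$ an integer. Such a triple *survives stage $i\ge i_0$* if

$$\|h_{l+1}^a-h_l^a\|_K\le2^{-lc}\qquad(i_0\le l<i).$$

Its ball at stage $i$ is the closed ball with center $h_i^a$ and radius $2^{-ic}/(1-2^{-c})$.

For $2^i\le N<2^{i+1}$, list in order those of the first $i$ triples that survive stage $i$. Take the longest initial segment of the list whose balls intersect pairwise. Output the center of its smallest ball, or $0$ if the list is empty.

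Fix $P\in\mathcal P(\theta)$. By Lemma 3.3 and Borel–Cantelli, the averages of $K_x\otimes K_x$ and $yK_x$ over the first $2^i$ samples converge almost surely to $T$ and $Tf_\rho$. Also, almost surely every $K_{x_i}$ is orthogonal to $\ker T$.

If a triple survives forever, then $h_i^a$ converges in $H_K$. By the normal equations, its limit $h$ satisfies $Th=Tf_\rho$. Since $h$ and $f_\rho$ are both orthogonal to $\ker T$, we get $h=f_\rho$. Thus all the balls of this triple contain $f_\rho$.

Given a rational $0<c<r(\theta)$, choose a rational $a$ with $c<as<r(\theta)$. With $n=2^i$ and $\lambda=n^{-a}$, Lemma 3.5(b) bounds $EW_1(\lambda)/\lambda^{s+1/2}$ by a constant times a negative power of $n$. Borel–Cantelli and Lemma 3.5(a, c) then give $\|h_i^a-f_\rho\|_K=O(2^{-ias})$ almost surely. So some triple $(a,c,i_0)$ survives forever.

Only finitely many triples precede it. For large $i$, those of them that remain on the list also survive forever, so their balls contain $f_\rho$. The selected segment therefore includes $(a,c,i_0)$. The error is at most three times the radius of its ball, which is $O(N^{-c})$. ∎

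### Proof of Theorem 3(ii)

Choose a distribution $\mu$ on $X$ that charges infinitely many points with linearly independent $K_x$. Its integral operator has infinitely many positive eigenvalues, and they tend to zero. So there are orthogonal eigenfunctions $g_j$, with positive eigenvalues, such that $\|g_j\|_K=\frac12$ and $\|g_j\|_{L^2_\mu}\le6^{-j}$. Note that $|g_j|\le\frac12$.

Let $\rho_1$ have marginal $\mu$ and regression function $g_1$. Given $\rho_j$, put

$$y_j=\operatorname{sign}(g_{j+1}-g_j),\qquad u_j=\frac{|g_{j+1}-g_j|}{1-y_jg_{j+1}}\le2|g_{j+1}-g_j|,\qquad a_j=\int u_j\,d\rho_{j,X}.$$

Let $\pi_j$ draw $x$ from $u_j\,d\rho_{j,X}/a_j$ and label it $y_j(x)$. Set $\rho_{j+1}=(\rho_j+a_j\pi_j)/(1+a_j)$. Its regression function is

$$(g_j+u_jy_j)/(1+u_j)=g_{j+1}.$$

By induction, $3^{-j}\le d\rho_{j,X}/d\mu\le3^j$, so $0<a_j\le4\cdot2^{-j}$. Moreover, $g_j$ is the integral of $K_x$ against a bounded function with respect to $\mu$, and hence also with respect to $\rho_{j,X}$. So $g_j\in L_K(L^2_{\rho_{j,X}})$.

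Suppose $\hat f_N$ is consistent for every sequence of the kind in the statement. Let $P_1$ be i.i.d. with law $\rho_1$. Given $P_j$, choose $N_j>N_{j-1}$ with

$$P_j(\|\hat f_{N_j}-g_j\|_K\le1/4)\ge1-1/j.$$

Obtain $P_{j+1}$ by the $(\pi_j,N_j,q_j)$-overlay, where $(1-q_j)^{N_j}=1/(1+a_j)$. Then $P_{j+1}$ has marginal $\rho_{j+1}$, and $N_jq_j\le a_j$. By Lemma 3.6, every $P_j$ and the limit $P_\infty$ are stationary and strongly mixing.

The marginal of $P_\infty$ is the total variation limit of $\rho_j$. Since $\int|g_j|\,d\rho_{j,X}\le2^{-j}$, its regression function is $0$.

On the other hand, the first $N_j$ samples of $P_j$ and $P_\infty$ differ with probability at most $2\sum_{i\ge j}a_i$, which tends to $0$. Hence $P_\infty(\|\hat f_{N_j}\|_K\ge1/4)\to1$, contradicting consistency under $P_\infty$. ∎

## 6. CONCLUSION

With strongly mixing samples, the disagreement between local estimators bounds the sample error up to a term of order $\varepsilon_n\lambda^{\gamma-1}$. In the worst case, no method can distinguish an error of that size from a rough component of the target. These two facts determine all attainable learning rate exponents and place the boundary of full adaptation at $t=1/p$.

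The uniform rates hold in probability, and the logarithmic factors have not been optimized. The algorithm uses $\log^2N$ machines. Which adaptive rates remain attainable with polynomially many machines is left open.
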